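# How Far Can the Fisher Kernel Be Improved Without Labels?

Claude

*Autonomous unpublished manuscript*

The Fisher kernel is built from the inputs alone, and labels enter only when a linear classifier is trained on it. We determine how much can be gained by using any other kernel built without labels. The setting is a regular $d$-parameter model on a finite domain, a class posterior that is linear in the Fisher score and strictly between 0 and 1, and $n\to\infty$ labeled samples with $rn$ unlabeled ones. For the penalized log loss, we find the exact local minimax learning curve of the best label-free kernel, averaged over a given distribution of classification tasks. It equals the Cramér-Rao bound for all task distributions only where the statistical curvature of the model vanishes, and any gap has exact order $r^{-2}$. In the worst case over models and task distributions, the best Kullback-Leibler error is $(d+1)(d+2)/(4n)$ to first order, against at most $(2d+1)/(2n)$ for joint maximum likelihood. This lower bound also holds for the squared, logistic, and exponential losses. In an explicit mixture model, log-loss training has an error of order at least $d^2/n$ even when the labels are used to choose among $e^{cd}$ kernels, for a small constant $c$ and large $d$.

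## 1 Introduction

Given a model $q(x\mid\theta)$, $\theta\in\mathbb R^d$, of the input distribution, the Fisher kernel (Jaakkola & Haussler, 1999) represents $x$ by the score $f_\theta(x)=\nabla_\theta\log q(x\mid\theta)$. Tsuda, Akaho, Kawanabe, and Müller (2004) gave a geometric condition under which the posterior of a label $y\in\{+1,-1\}$ is realizable, meaning that

$$P(y\mid x)=\tfrac12\{1+y\,t_\eta(x)\},\qquad t_\eta=w^\top f_\theta+b,\qquad \eta=(w,b,\theta).\tag{1.1}$$

They computed the learning curve of the two-step estimator, which fits $\theta$ to the inputs and then fits $(w,b)$ to the labels. With $r$ unlabeled samples per labeled one, its coefficient exceeds the Cramér-Rao bound by $O(r^{-2})$.

Joint maximum likelihood removes this gap, but it gives up a main attraction of the method: the kernel is computed once and serves any later task. One may therefore ask whether the gap belongs to the Fisher kernel or to the two-step scheme itself. There are many alternatives, including mutual information kernels (Seeger, 2002) and score spaces with higher derivatives (cf. Smith & Gales, 2002).

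We answer this question for regular models on finite domains, allowing the kernel to depend arbitrarily on all the inputs. Theorem 1 gives the best learning curve under the log loss. Theorem 2 shows that no kernel improves the order $r^{-2}$ unless all tasks have the same curvature matrix. At fixed $r$ the gap can be large. Theorem 3 shows in a mixture model that exponentially many candidate kernels are needed to close it. Theorem 4 shows that the worst-case coefficient of $1/(2n)$ is exactly $(d+1)(d+2)/2$.

Information bounds for unrestricted semisupervised estimators were studied by Zhang and Oles (2000) and Zhu (2020). For particular two-step procedures, Ge, Tang, Fan, and Jin (2023) proved upper bounds, Tinati and Tu (2026) found the limiting excess risk, and Njaradi, Dominé, Swanson, Mondelli, and Saxe (2026) optimized the size of the representation. Here we optimize over all kernels.

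Two ingredients have precedents. First, linear methods are known to pay for the quadratic hull or the dimension of a family of targets (Donoho, Liu, & MacGibbon, 1990; Kamath, Montasser, & Srebro, 2020). This principle underlies our examples, although our kernels also see inputs that are informative about the target. Second, a recent preprint on label budgets ("Nonlinear Label Budgets," 2026) obtains, in its own setting, a trace formula that interpolates between a first-order and a second-order dimension. Such a formula also appears in equation 3.3. Our subject is the additional error that arises because one kernel must serve tasks that the inputs cannot distinguish.

## 2 Label-Free Kernel Methods

**2.1 Model and Generalization Error.** Let $\mathcal X$ be finite, and regard functions on $\mathcal X$ as vectors. Assume that $\theta\mapsto q(\cdot\mid\theta)$ is positive, smooth, and one-to-one on a compact neighborhood of $\theta_0$, and that its Fisher information $U$ at $\theta_0$ is nonsingular. The space $V_\theta$ spanned by $1$ and the components of $f_\theta$ then has dimension $d+1$ near $\theta_0$. Write $V=V_{\theta_0}$, and assume $|\mathcal X|>d+1$ to avoid a trivial case.

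A *task* is a vector $\xi=(w,b)$ such that $t_\xi:=t_{(\xi,\theta_0)}$ satisfies $|t_\xi|<1$ everywhere. Let $\pi$ be a distribution with compact support in the open set of tasks. We observe $n$ labeled and $m$ unlabeled independent samples, with $m/n\to r\in[0,\infty)$. Put $\nu=1+r$.

For an estimate $\hat P(y\mid x)=\{1+y\hat t(x)\}/2$, define

$$\Delta_n=2n\sum_x q(x\mid\theta)\,\mathrm{KL}\big(P(\cdot\mid x)\,\|\,\hat P(\cdot\mid x)\big).$$

This is the posterior part of the joint divergence used by Tsuda et al. (2004), multiplied by $2n$. The *learning coefficient* of a method is

$$c_\pi=\sup_{L,T>0}\ \liminf_{n\to\infty}\int\sup_{|\eta-(\xi,\theta_0)|\le L/\sqrt n}\mathbb E_\eta\min(T,\Delta_n)\ \pi(d\xi).\tag{2.1}$$

Thus the learning curve is $c_\pi/(2n)$. The local supremum excludes superefficiency, as in the usual local minimax form of the Cramér-Rao bound (van der Vaart, 1998, ch. 8). Truncation at $T$ discounts rare infinite divergences and only strengthens lower bounds. All our upper bounds also hold with $\limsup$.

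**2.2 The Class of Methods.** A *label-free kernel method* chooses a subspace $\mathcal F$ of unpenalized features and a positive semidefinite kernel $K$. The choice may depend on all $n+m$ inputs and on the model, $\theta_0$, and $\pi$, but not on the labels. The method then computes a minimizer $\hat g$ of

$$\frac1n\sum_{i=1}^n\ell(y_ig(x_i))+\frac12\mathcal P(g),\qquad \mathcal P(g)=\inf_{u\in\mathcal F}\|g-u\|_K^2,\tag{2.2}$$

and reports $\hat t=\tau(\hat g)$, clipped to $[-1,1]$. Here $\|\cdot\|_K$ is the reproducing kernel norm, which is infinite outside the range of $K$. A regularization constant is absorbed into $K$.

We consider the four losses discussed by Tsuda et al. (2004):

| Loss | $\ell(z)$ | $\tau(g)$ | $\omega(g)$ |
|---|---|---|---|
| log, with $-1\le g\le1$ | $-\log(1+z)$ | $g$ | $1/(1-g^2)$ |
| squared | $(1-z)^2$ | $g$ | $2$ |
| logistic | $\log(1+e^{-z})$ | $\tanh(g/2)$ | $1/2$ |
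| exponential | $e^{-z/2}$ | $\tanh(g/2)$ | $\cosh(g/2)/2$ |

In each case $-\partial_g\ell(yg)=\omega(g)\{y-\tau(g)\}$. Let $\hat\theta$ be the maximum likelihood estimate from the inputs. The original two-step estimator uses the log loss with $\mathcal F=V_{\hat\theta}$ and $K=0$.

Every penalty has the form $\mathcal P(g)=\sum_jp_j(v_j^\top g)^2$, with an orthonormal basis $(v_j)$ and $p_j\in[0,\infty]$. We encode it by

$$R=\sum_j(1+p_j)^{-1}v_jv_j^\top.$$

This matrix lies in the compact set $\mathcal R=\{0\preceq R\preceq I\}$, however the kernel varies with $n$.

**2.3 Linearization.** Fix a task, and let $\eta=(\xi,\theta_0)+O(n^{-1/2})$. Let $n_x$ be the number of labeled samples at $x$, and let $\bar y(x)$ be their mean label (zero if $n_x=0$). Put

$$\zeta=\sqrt n(\bar y-t_\eta),\qquad J=\operatorname{diag}\frac{q(x\mid\theta_0)}{1-t_\xi(x)^2},\qquad \|v\|_J^2=v^\top Jv.$$

By the central limit theorem, the conditional law of $\zeta$ given the inputs converges in probability to $\mathcal N(0,J^{-1})$. With $\chi=\tau^{-1}$, also put

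$$D=\operatorname{diag}\chi'(t_\xi(x)),\qquad \Lambda=\operatorname{diag}\{q(x\mid\theta_0)\,\omega(\chi(t_\xi(x)))\}.$$

For the log loss, $\chi(t)=t$, $D=I$, and $\Lambda=J$.

**Lemma 1.** *The matrix $S=S_\xi(R)=[R\Lambda+(I-R)D]^{-1}R\Lambda$ is well defined and continuous in $(\xi,R)$, and $\ker(I-S)=D^{-1}\ker(I-R)$. On the event $\Delta_n<T$,*

$$\Delta_n=\big\|S\zeta-\sqrt n\,(I-S)D^{-1}\chi(t_\eta)\big\|_J^2+o_p(1),\tag{2.3}$$

*with a remainder that is uniform in $R\in\mathcal R$.*

**Proof.** Suppose that $R\Lambda v+(I-R)Dv=0$. In an eigenbasis of $R$, corresponding coordinates of $\Lambda v$ and $Dv$ have nonpositive products. Hence $v^\top\Lambda Dv\le0$, so $v=0$. This gives invertibility and continuity. The statement about the null space follows from

$$I-S=[R\Lambda+(I-R)D]^{-1}(I-R)D.$$

Put $e=\sqrt n(\hat t-t_\eta)$. When $\Delta_n<T$, Pinsker's inequality bounds $e$. For large $n$, therefore, neither clipping nor the constraint $-1\le g\le1$ is active, and

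$$\Delta_n=\|e\|_J^2+o(1),\qquad \sqrt n\{\hat g-\chi(t_\eta)\}=De+o(1).$$

Let $\hat\Lambda=\operatorname{diag}\{n_x\omega(\hat g(x))/n\}=\Lambda+o_p(1)$. Stationarity in equation 2.2 gives $v_j^\top\hat\Lambda(\bar y-\hat t)=p_jv_j^\top\hat g$ when $p_j<\infty$. When $p_j=\infty$, we have $v_j^\top\hat g=0$. Together these say

$$R\hat\Lambda(\zeta-e)=\sqrt n\,(I-R)\hat g.\tag{2.4}$$

Consequently,

$$[R\Lambda+(I-R)D]e=R\Lambda\zeta-\sqrt n\,(I-R)\chi(t_\eta)+o_p(1).$$

The inverse of the matrix on the left is bounded on the compact set $\mathcal R$, which proves equation 2.3. ∎

## 3 The Best Learning Curve

**3.1 Curvature Matrices.** Let $N$ be a matrix with orthonormal rows and null space $V$. Let $B$ be the derivative of $t_{(\xi,\theta)}$ in $\theta$ at $\theta_0$, so that

$$(Bh)(x)=w^\top\nabla_\theta^2\log q(x\mid\theta_0)\,h.$$

Then $NB$ is the exponential curvature of the model (Efron, 1975) in the direction $w$. Define

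$$\Gamma_\xi=NJ^{-1}N^\top,\qquad \Omega_\xi=NBU^{-1}B^\top N^\top,\qquad A_\xi=\Gamma_\xi^{-1/2}\Omega_\xi\Gamma_\xi^{-1/2}.$$

In the directions normal to $V$, the label noise has covariance $\Gamma_\xi$, and the error due to estimating $\theta$ has covariance $\Omega_\xi/\nu$. For $\Sigma\succeq0$, put

$$\rho_\xi(\Sigma)=d+1+\|I-M\|_F^2+\frac1\nu\operatorname{tr}(MA_\xi M),\qquad M=M_\xi(\Sigma)=\Gamma_\xi^{1/2}(\Gamma_\xi+\Sigma)^{-1}\Gamma_\xi^{1/2},\tag{3.1}$$

where $\|\cdot\|_F$ is the Frobenius norm.

**3.2 A Lower Bound for All Kernels.** Extend $N$ continuously to matrices $N_\theta$ with orthonormal rows and null space $V_\theta$, for $\theta$ near $\theta_0$.

**Theorem 1.** *In the setting of section 2.1, every label-free kernel method with the log loss satisfies*

$$c_\pi\ \ge\ \kappa_\pi:=\inf_{\Sigma\succeq0}\int\rho_\xi(\Sigma)\,\pi(d\xi).\tag{3.2}$$

*The bound is sharp: the method with $\mathcal F=V_{\hat\theta}$ and $K=N_{\hat\theta}^\top\Sigma N_{\hat\theta}$ has $c_\pi=\int\rho_\xi(\Sigma)\,d\pi$.*

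The proof is given in appendix A. Thus it suffices to leave the Fisher score unpenalized and add a penalized correction normal to it. The plain Fisher kernel is the case $\Sigma=0$, for which

$$\rho_\xi(0)=d+1+\operatorname{tr}A_\xi/\nu.$$

**3.3 Comparison with the Cramér-Rao Bound.** Let $F$ have the components of $f_{\theta_0}$ and $1$ as its columns. The information in the labels is $G_y=(F,B)^\top J(F,B)$, and the total information per labeled sample is $G_y+\operatorname{diag}(0,\nu U)$. The Schur complement of $F^\top JF$ in $G_y$ is $(NB)^\top\Gamma_\xi^{-1}NB$. The Cramér-Rao coefficient for the posterior is therefore

$$\beta_\xi=\operatorname{tr}\big[G_y\{G_y+\operatorname{diag}(0,\nu U)\}^{-1}\big]=d+1+\operatorname{tr}\{A_\xi(\nu I+A_\xi)^{-1}\}\le2d+1.\tag{3.3}$$

The inequality holds because $A_\xi$ has rank at most $d$. By the standard efficiency of maximum likelihood in regular models (van der Vaart, 1998), joint estimation of $\eta$ attains $\beta_\pi:=\int\beta_\xi\,d\pi$.

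**Theorem 2.** *We have $\kappa_\pi\ge\beta_\pi$, with equality if and only if $\Omega_\xi$ is the same for $\pi$-almost all tasks. Moreover,*

$$\lim_{r\to\infty}r^2(\kappa_\pi-\beta_\pi)=\min_{\Sigma\succeq0}\int\big\|\Gamma_\xi^{-1/2}(\Sigma-\Omega_\xi)\Gamma_\xi^{-1/2}\big\|_F^2\,\pi(d\xi),\tag{3.4}$$

*and this limit is positive unless the equality condition holds.*

**Proof.** Put $M_\xi^*=M_\xi(\Omega_\xi/\nu)=(I+A_\xi/\nu)^{-1}$, so that $\beta_\xi=d+1+\operatorname{tr}(I-M_\xi^*)$. Completing the square gives

$$\rho_\xi(\Sigma)-\beta_\xi=\operatorname{tr}\{(M-M_\xi^*)(I+A_\xi/\nu)(M-M_\xi^*)\}\ \ge\ \|M-M_\xi^*\|_F^2.\tag{3.5}$$

If $\Omega_\xi$ is constant, then $\Sigma=\Omega_\xi/\nu$ gives equality. Conversely, suppose that $\kappa_\pi=\beta_\pi$. Some sequence $\Sigma_j$ then has $M_\xi(\Sigma_j)\to M_\xi^*$ for almost every $\xi$. As $M_\xi^*$ is invertible, $\Sigma_j\to\Omega_\xi/\nu$ for each such $\xi$, so these matrices coincide.

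For equation 3.4, note that $\Sigma=0$ has a gap of order at most $\nu^{-2}$. By equation 3.5, any $\Sigma$ that does as well has $M_\xi(\Sigma)=I+O(\nu^{-1})$ for some $\xi$ in the compact support of $\pi$. We may therefore restrict the infimum to $\Sigma=\Sigma'/\nu$ with $\Sigma'$ bounded. Uniformly in such $\Sigma'$ and in $\xi$,

$$M-M_\xi^*=-\nu^{-1}\Gamma_\xi^{-1/2}(\Sigma'-\Omega_\xi)\Gamma_\xi^{-1/2}+O(\nu^{-2}).$$

Substitution in equation 3.5 gives the limit. The minimum is attained by coercivity, and it is zero only if $\Omega_\xi$ is almost surely constant. ∎

**Corollary 1.** *Equality $\kappa_\pi=\beta_\pi$ holds for every $\pi$ if and only if all second derivatives of $\log q$ at $\theta_0$ lie in $V$. It holds throughout a connected open set of regular parameters if and only if the model is, on that set, part of a $d$-dimensional exponential family.*

**Proof.** The tasks contain a neighborhood of zero, $\Omega_0=0$, and $NB$ is linear in $w$. This gives the first statement. If the condition holds at every $\theta$, the derivatives of the basis $(1,f_\theta)$ lie in its own span. Hence $V_\theta$ is constant, and integration gives $\log q(\cdot\mid\theta)-\log q(\cdot\mid\theta_0)\in V$. Conversely, $V_\theta$ is constant in such an exponential family. ∎

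## 4 The Size of the Gap

**4.1 A Mixture Model.** We first give an example in which the label is a function of a latent mixture component. Let $x=(i,u,z)$, with $i\in\{1,\dots,k\}$, $u\in\{\pm1\}$, and $z\in\{\pm1\}^k$. The $2k$ components are indexed by $j\in\{1,\dots,k\}$ and $s\in\{\pm1\}$, and they share a parameter $\varphi\in\mathbb R^k$:

$$p(x\mid j,s,\varphi)=\mathbf 1\{i=j\}\,p_\varphi(z)\,\frac{1+su\,\alpha_\varphi(z)}2,$$

$$p_\varphi(z)\propto e^{\varphi^\top z},\qquad \alpha_\varphi(z)=\frac{1+\tanh(\gamma\varphi^\top z)}2.$$

Here $\gamma>0$ is known. The parameter $\theta$ consists of $\varphi$ and the mixing weights, so $d=3k-1$. The law of $z$ identifies $\varphi$, after which the law of $(i,u)$ identifies the weights. Let $\theta_0$ have uniform weights and $\varphi=0$.

For $c\in\{\pm1\}^k$, give component $(j,s)$ the label $c_js$, and let $\pi$ be uniform on these $2^k$ tasks. With uniform weights and any $\varphi$, the conditional mean of the label is $c_iu\,\alpha_\varphi(z)$. This is equation 1.1 with $b=0$ and with $w$ equal to the direction $(c_js/2k)_{j,s}$ in the weights.

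At $\theta_0$, the input is uniform, $t_\xi=c_iu/2$, and $\|v\|_J^2=\frac43\mathbb E[v^2]$ for every task. The space $V$ is spanned by the functions of $(i,u)$ and by $z_1,\dots,z_k$. The matrix $U$ is block diagonal, and its $\varphi$ block is the identity. The columns of $B$ for the weights depend only on $(i,u)$, so they lie in $V$. The column for $\varphi_l$ is $(\gamma/2)c_iuz_l$.

Normalize the functions $\mathbf 1\{i=j\}uz_l$ in $\|\cdot\|_J$. They form an orthonormal basis of a space $W\cong\mathbb R^k\otimes\mathbb R^k$ orthogonal to $V$. In this basis, the $\varphi$ block of $B$ is

$$h\mapsto\sqrt{\lambda/k}\;c\otimes h,\qquad \lambda=\gamma^2/3.\tag{4.1}$$

Each $A_\xi$ thus has $k$ nonzero eigenvalues, all equal to $\lambda$. Their average $\bar A$ has $k^2$ nonzero eigenvalues, all equal to $\lambda/k$. Since $\Gamma_\xi$ does not depend on the task, $\int\rho_\xi\,d\pi$ is equation 3.1 with $\bar A$ in place of $A_\xi$. Completing the square gives these coefficients:

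| Method | Coefficient | Value at $\lambda=k\nu$ |
|---|---|---|
| Fisher kernel | $3k+k\lambda/\nu$ | $3k+k^2$ |
| Best label-free kernel | $3k+k^2\lambda/(k\nu+\lambda)$ | $3k+k^2/2$ |
| Cramér-Rao bound | $3k+k\lambda/(\nu+\lambda)$ | less than $4k$ |

For $\lambda\le k\nu$, no label-free kernel improves on the Fisher kernel by more than a factor of two. At $\lambda=k\nu$, all of them miss the Cramér-Rao bound by a factor of order at least $d$.

**4.2 Choosing the Kernel with Labels.** In practice, one tries several kernels and regularization constants and selects one by cross-validation. The next result covers every such rule.

**Theorem 3.** *There are absolute constants $c_0>0$ and $k_0$ such that the following holds in the mixture model with $k\ge k_0$ and $\lambda\ge k\nu$. Suppose that an estimator uses the labels to select the output of one of at most $e^{c_0k}$ label-free kernel methods with the log loss. Then $c_\pi\ge2^{-12}k^2$. With $2^k$ candidates, the value $\beta_\pi<4k$ can be attained.*

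The proof is given in appendix B.

**4.3 The Worst Case.** The table shows that the coefficient of the Fisher kernel is unbounded even when $d$ and $r$ are fixed. For the best kernel, the worst case is finite and can be found exactly. Put

$$d_2=\frac{(d+1)(d+2)}2.$$

**Theorem 4.** *Consider models satisfying the assumptions of section 2.1.*

1. *Let $\mathcal F$ be spanned by $1$ and all first and second derivatives of $\log q$ at $\hat\theta$, and let $K=0$. With the log loss, this method has $c_\pi\le d_2$ for every model, $\pi$, and $r$.*
2. *For every $d\ge1$, $r\ge0$, and $\varepsilon>0$, there are a model and a distribution $\pi$ for which every label-free kernel method, with any of the four losses, has $c_\pi\ge d_2-\varepsilon$.*

The proof is given in appendix C. The method in part 1 needs no knowledge of $\pi$ or $\theta_0$, whereas the methods in part 2 may use both.

## 5 Conclusion

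Under the log loss, the order $r^{-2}$ found by Tsuda et al. (2004) is a property of the two-step scheme. It is forced whenever the tasks have different curvature matrices. Second derivatives of the log likelihood give the best possible worst-case protection against curvature, at a cost quadratic in $d$. A guarantee linear in $d$ requires leaving the class of methods in equation 2.2, for example by fitting $\theta$ with the labels. Our results concern posterior estimation on finite domains, with $d$ fixed as $n$ grows. Continuous domains and misclassification error remain open.

## Appendix A: Proof of Theorem 1

We use Anderson's (1955) inequality in the following form. If $Z$ is a centered gaussian vector and $\psi$ is nondecreasing, then $\mathbb E\psi(\|Z+v\|_J^2)\ge\mathbb E\psi(\|Z\|_J^2)$ for every fixed $v$. It follows that $\mathbb E\psi(\|Z\|_J^2)$ is nondecreasing in the covariance of $Z$.

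Define a *local prior* as follows. Draw $\xi\sim\pi$. Independently draw $a$ and $h$ from $\mathcal N(0,\sigma^2I)$, each conditioned to have norm at most $L$. Set $\eta=(\xi+a/\sqrt n,\theta_0+h/\sqrt n)$.

Given $\xi$, let $Z\sim\mathcal N(0,J^{-1})$ and $Z'\sim\mathcal N(0,C_\sigma)$ be independent, where

$$C_\sigma=\sigma^2FF^\top+BH_\sigma B^\top,\qquad H_\sigma=(\nu U+\sigma^{-2}I)^{-1}.$$

**Lemma 2.** *Let $\psi$ be nondecreasing, Lipschitz, and constant on $[T,\infty]$. Under the local prior with fixed $\sigma$, every label-free kernel method with the log loss satisfies*

$$\liminf_{L\to\infty}\,\liminf_{n\to\infty}\mathbb E\psi(\Delta_n)\ \ge\ \min_{R\in\mathcal R}\int\mathbb E\psi\big(\|SZ-(I-S)Z'\|_J^2\big)\,\pi(d\xi).\tag{A.1}$$

**Proof.** Fix $\xi$. Since $\psi(\Delta_n)$ is maximal when $\Delta_n\ge T$, lemma 1 gives

$$\mathbb E\psi(\Delta_n)\ge\mathbb E\psi\big(\|S\zeta-(I-S)(\sqrt n\,t_\xi+Fa+Bh)\|_J^2\big)-o(1).$$

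Condition on the inputs and on $(a,h)$, which fixes $S$. The functions $z\mapsto\psi(\|Sz+v\|_J^2)$ are bounded and Lipschitz, uniformly in $R$ and $v$. We may therefore replace $\zeta$ by the independent vector $Z$ at a cost of $o(1)$.

Next, condition on the inputs only. Their log likelihood ratio against $\theta_0$ is

$$h^\top s_n-\tfrac\nu2h^\top Uh+o_p(1),$$

uniformly for $|h|\le L$, where $s_n$ is the sum of their scores divided by $\sqrt n$. Up to $o_p(1)$ in total variation, the posterior of $h$ is thus $\mathcal N(H_\sigma s_n,H_\sigma)$ conditioned on $|h|\le L$.

The limiting law of $s_n$ is that of $\nu Uh+\mathcal N(0,\nu U)$. For fixed $\sigma$, these laws are tight as $L\to\infty$. Removing the conditioning on $|h|\le L$ therefore has a cost that tends to zero with growing $L$. The same is true for $a$, which is independent of $h$ and the inputs.

After these replacements, the vector inside the norm is conditionally distributed as $SZ-(I-S)Z'$ plus a fixed shift. Anderson's inequality removes the shift.

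Finally, integrate over $\xi$, using dominated convergence for the errors. The law of the inputs does not depend on $\xi$, so neither does the law of $R$. The resulting bound is therefore an average over $R$ of the integral in equation A.1, and it is at least the minimum. ∎

**Lower bound.** Apply lemma 2 with $\psi(v)=\min(T,v)$ and $\sigma=T$. Denote the integral in equation A.1 by $\Phi_T(R)$. A Bayes risk is at most the corresponding supremum, so $c_\pi\ge\min_R\Phi_T(R)$.

The functions $\Phi_T$ are continuous on the compact set $\mathcal R$. They increase with $T$, because $C_\sigma$ increases with $\sigma$. Their minima therefore converge to the minimum of their limit $\Phi$.

If $(I-R)V\ne0$, then $(I-S)F\neq0$ for every task by lemma 1, and $\Phi(R)=\infty$. Otherwise,

$$\Phi(R)=\int\Big\{\|J^{1/2}SJ^{-1/2}\|_F^2+\frac1\nu\|J^{1/2}(I-S)BU^{-1/2}\|_F^2\Big\}\,d\pi.\tag{A.2}$$

This expression is continuous on $\{R\in\mathcal R:(I-R)V=0\}$. The matrices

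$$R_\Sigma=I-N^\top(I+\Sigma)^{-1}N,\qquad\Sigma\succeq0,$$

are dense in that set. For invertible $\Sigma$, Woodbury's identity gives

$$S_\xi(R_\Sigma)=(J+N^\top\Sigma^{-1}N)^{-1}J=I-J^{-1}N^\top(\Gamma_\xi+\Sigma)^{-1}N,$$

and the last expression holds for singular $\Sigma$ by continuity.

The matrix $E=\Gamma_\xi^{-1/2}NJ^{-1/2}$ has orthonormal rows and a null space of dimension $d+1$. Moreover, $J^{1/2}SJ^{-1/2}=I-E^\top ME$. The two squared norms in equation A.2 are consequently $d+1+\|I-M\|_F^2$ and $\operatorname{tr}(MA_\xi M)$. Hence $\min\Phi=\kappa_\pi$.

**Attainment.** Take any sequence $\eta=(\xi_n,\theta_n)=(\xi,\theta_0)+O(n^{-1/2})$. For the stated method, $R\to R_\Sigma$ in probability.

The function $\tilde g=t_{(\xi_n,\hat\theta)}$ has zero penalty and lies within $O_p(n^{-1/2})$ of $\bar y$. Its total log loss exceeds that of $\bar y$ by $O_p(1)$, and the same must hold for $\hat g$. By Pinsker's inequality, $\hat g-\bar y=O_p(n^{-1/2})$. Thus $\Delta_n$ is tight, and equation 2.3 holds without the restriction $\Delta_n<T$.

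Since $(I-S)\tilde g=0$,

$$\sqrt n\,(I-S)t_\eta=(I-S)B\sqrt n(\theta_n-\hat\theta)+o_p(1).$$

The vector $\sqrt n(\hat\theta-\theta_n)$ converges in law to $\mathcal N(0,(\nu U)^{-1})$. It is a function of the inputs, so it is asymptotically independent of $\zeta$. Along every such sequence, $\Delta_n$ therefore has the same limiting law, whose mean is $\rho_\xi(\Sigma)$. Dominated convergence in $\xi$ and monotone convergence in $T$ complete the proof. ∎

## Appendix B: Proof of Theorem 3

Use coordinates that are orthonormal for $\|\cdot\|_J$, and take $\sigma=1$ in the local prior. Since $J$ is the same scalar matrix for all tasks, $S$ is symmetric, does not depend on $c$, and satisfies $0\preceq S\preceq I$. We claim that, for an absolute constant $c_1>0$ and every such $S$,

$$\mathbb P\big(\|SZ-(I-S)Z'\|^2<2^{-10}k^2\big)\le3e^{-c_1k},\tag{B.1}$$

where the probability includes the draw of $c$. We use the standard bound $\mathbb P(\chi_j^2\le j/2)\le e^{-j/16}$ for a chi-square variable with $j$ degrees of freedom.

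Suppose first that at least $k^2/2$ eigenvalues of $S$ are at least $1/2$. Anderson's inequality lets us discard $Z'$. We then have $\|SZ\|^2\ge k^2/16$ except with probability at most $e^{-k^2/32}$.

Otherwise, the span of the eigenvectors with eigenvalue below $1/2$ meets $W$ in a subspace of dimension at least $k^2/2$. Let $\Pi$ be the projection onto this subspace, so that $(I-S)^2\succeq\Pi/4$.

The $\varphi$ block of $H_1$ is at least $I/(2\nu)$. By equation 4.1 and $\lambda\ge k\nu$, the covariance of $Z'$ dominates that of $c\otimes h/\sqrt2$, where $h\sim\mathcal N(0,I_k)$. By Anderson's inequality, it suffices to bound the probability that

$$h^\top Q_ch<k^2/128,\qquad Q_c=(c\otimes I)^\top\Pi(c\otimes I).$$

We have $0\preceq Q_c\preceq kI$ and $\operatorname{tr}Q_c=c^\top Qc$, where

$$Q=\sum_{l=1}^k(I\otimes e_l)^\top\Pi(I\otimes e_l),\qquad 0\preceq Q\preceq kI,\qquad \operatorname{tr}Q\ge k^2/2,$$

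and $e_1,\dots,e_k$ is the standard basis. The Hanson-Wright inequality (Rudelson & Vershynin, 2013) states that, for an absolute constant $c_2>0$,

$$\mathbb P(|c^\top Qc-\operatorname{tr}Q|>v)\le2\exp\{-c_2\min(v^2/\|Q\|_F^2,\ v/\|Q\|)\}.$$

Hence $\operatorname{tr}Q_c\ge k^2/4$ except with probability at most $2e^{-c_2k/16}$. When this holds, at least $k/8$ eigenvalues of $Q_c$ are at least $k/8$. The chi-square bound then gives $h^\top Q_ch\ge k^2/128$ except with probability at most $e^{-k/128}$. This proves equation B.1.

Apply lemma 2 with $\psi$ equal to zero below $2^{-11}k^2$, equal to one above $2^{-10}k^2$, and linear in between. In the iterated limit of that lemma, each candidate has $\Delta_n\le2^{-11}k^2$ with probability at most $3e^{-c_1k}$. Take $c_0=c_1/2$ and $k_0$ large. By a union bound, all candidates have $\Delta_n>2^{-11}k^2$ with limiting probability at least $1/2$. Every selection rule therefore has $c_\pi\ge2^{-12}k^2$.

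For the last assertion, use one candidate from theorem 1 for each task, with $\Sigma=\Omega_\xi/\nu$. Estimate $c_j$ by the sign of the sum of $yu$ over the labeled samples with $i=j$. The correct candidate is selected with probability tending to one, uniformly on the neighborhoods in equation 2.1. Its coefficient is $\beta_\xi$ by equation 3.5. ∎

## Appendix C: Proof of Theorem 4

**Part 1.** Here $R$ is the orthogonal projection onto $\mathcal F$, and $S$ is the projection onto $\mathcal F$ that is orthogonal for $\|\cdot\|_J$. It depends only on the inputs and $\xi$, and its rank is at most $d_2$.

Taylor expansion of $w^\top f_\theta$ about $\hat\theta$ shows that $t_\eta$ lies within $O_p(1/n)$ of $\mathcal F$. The comparison argument in appendix A makes $\Delta_n$ tight, and lemma 1 gives $\Delta_n=\|S\zeta\|_J^2+o_p(1)$. Given the inputs, this is asymptotically chi-square with at most $d_2$ degrees of freedom. The conclusion holds along every local sequence, so $c_\pi\le d_2$.

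**Part 2.** Let $x$ have coordinates $x_i\in\{\pm1\}$ for $i\le d$ and $x_{ij}\in\{\pm1\}$ for $i\le j\le d$. Define

$$q(x\mid\theta)\propto\exp\Big(\sum_i\theta_ix_i+\gamma\sum_{i\le j}\theta_i\theta_jx_{ij}\Big),\qquad\theta_0=0.$$

Then $U=I$, $t_\xi=b+\sum_iw_ix_i$, and

$$Bh=\gamma\,(w\circ h)-w^\top h,\qquad w\circ h:=\sum_{i\le j}(w_ih_j+w_jh_i)x_{ij}.$$

Let $W_2$ be the $d_2$-dimensional span of $1$, the $x_i$, and the $x_{ij}$, with orthogonal projection $\Pi_2$. Let $\pi$ be uniform on the ball $|\xi|\le1/(2\sqrt{d+1})$, where $|t_\xi|\le1/2$. Draw $\xi\sim\pi$, draw $h$ independently and uniformly from the unit ball, and set $\eta=(\xi,h/\sqrt n)$.

Fix a loss and a small $\epsilon>0$. Choose $T\ge d_2$ such that $\mathbb E\min(T,\chi^2_{d_2})\ge d_2-\epsilon$. The matrices $J$, $D$, $\Lambda$, and $S_\xi(R)$ do not depend on $\gamma$, which we choose last. We divide the penalties into two classes.

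*Penalties that are weak on $W_2$.* If $(I-R)W_2=0$, then $S$ is the identity on $D^{-1}W_2$. At least $d_2$ singular values of $J^{1/2}SJ^{-1/2}$ are then at least one, so $\|SZ\|_J^2$ stochastically dominates $\chi_{d_2}^2$. By continuity and compactness, there is $\delta>0$ such that

$$\|(I-R)\Pi_2\|\le\delta\quad\Longrightarrow\quad\mathbb E\min(T,\|SZ\|_J^2)\ge d_2-2\epsilon$$

for every task in the support of $\pi$. Condition on $\eta$ and the inputs. On the event $\|(I-R)\Pi_2\|\le\delta$, lemma 1 and Anderson's inequality show that the conditional mean of $\min(T,\Delta_n)$ is at least $d_2-2\epsilon-o_p(1)$.

*All other penalties.* If $\|(I-R)\Pi_2\|>\delta$, choose from the inputs a unit vector $v'$ such that $v=(I-R)v'$ satisfies $|\Pi_2v|>\delta$. Choose $C_0$, independent of $\gamma$, with $\limsup_n\mathbb P(|\zeta|>C_0)\le\epsilon/T$.

When $\Delta_n<T$ and $|\zeta|\le C_0$, equation 2.4 bounds $\sqrt n\,v^\top\hat g$, and hence also $\sqrt n\,v^\top\chi(t_\eta)$. Expanding in $h/\sqrt n$ gives, for all large $n$,

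$$|\Psi_v(\xi,h)|\le C,\qquad \Psi_v(\xi,h):=\sqrt n\,v^\top\chi(t_\xi)+\gamma\,v^\top\{\chi'(t_\xi)(w\circ h)\}.\tag{C.1}$$

The constant $C$ absorbs the term containing $w^\top h$ and does not depend on $\gamma$.

Every $\Psi_v$ belongs to the fixed finite-dimensional space $\mathcal A$ spanned by the coordinates of $\chi(t_\xi)$ and $\chi'(t_\xi)(w\circ h)$. These are real analytic functions of $(\xi,h)$. Give $\mathcal A$ the supremum norm on the product of the two balls. A nonzero analytic function vanishes only on a null set, so compactness of the unit sphere of $\mathcal A$ gives

$$\mu(s):=\sup_{\Psi\in\mathcal A,\ \|\Psi\|=1}\mathbb P(|\Psi(\xi,h)|\le s)\longrightarrow0\qquad(s\to0).$$

The Taylor coefficients of $b$, $w_i$, and $w_ih_j$ in $\Psi_v$ are fixed nonzero multiples of $\sqrt n\,v^\top1$, $\sqrt n\,v^\top x_i$, and $\gamma\,v^\top x_{ij}$, respectively. Therefore $\|\Psi_v\|\ge c_3\gamma\delta$ for $n\ge\gamma^2$, with $c_3>0$ independent of $\gamma$. If the inputs were drawn under $\theta=0$, independently of $(\xi,h)$, the probability that the penalty is in this class and equation C.1 holds would be at most $\mu(C/(c_3\gamma\delta))$.

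The likelihood ratio of the actual inputs against $\theta=0$ has second moment

$$\Big[\prod_i(1+\tanh^2\theta_i)\prod_{i\le j}\{1+\tanh^2(\gamma\theta_i\theta_j)\}\Big]^{n+m}\le e^\nu+o(1),$$

uniformly in $|h|\le1$ for each fixed $\gamma$. By the Cauchy-Schwarz inequality, the actual probability is at most

$$\{e^\nu\mu(C/(c_3\gamma\delta))\}^{1/2}+o(1).$$

Choose $\gamma$ so large that the first term is at most $\epsilon/T$ for each of the four losses. Then

$$\limsup_n\ \mathbb P\big(\|(I-R)\Pi_2\|>\delta,\ \Delta_n<T\big)\le2\epsilon/T.$$

Combining the two classes and using $T\ge d_2$, we obtain $\liminf_n\mathbb E\min(T,\Delta_n)\ge d_2-4\epsilon$. The left side is at most $c_\pi$. Taking $\epsilon=\varepsilon/4$ proves the theorem. ∎

## References

Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proceedings of the American Mathematical Society, 6*, 170–176.

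Donoho, D. L., Liu, R. C., & MacGibbon, B. (1990). Minimax risk over hyperrectangles, and implications. *Annals of Statistics, 18*, 1416–1437.

Efron, B. (1975). Defining the curvature of a statistical problem (with applications to second order efficiency). *Annals of Statistics, 3*, 1189–1242.

Ge, J., Tang, S., Fan, J., & Jin, C. (2023). *On the provable advantage of unsupervised pretraining*. arXiv:2303.01566.

Jaakkola, T., & Haussler, D. (1999). Exploiting generative models in discriminative classifiers. In *Advances in neural information processing systems, 11* (pp. 487–493).

Kamath, P., Montasser, O., & Srebro, N. (2020). Approximate is good enough: Probabilistic variants of dimensional and margin complexity. In *Proceedings of the 33rd Conference on Learning Theory*.

Njaradi, V., Dominé, C., Swanson, R., Mondelli, M., & Saxe, A. (2026). *Optimal representation size: High-dimensional analysis of pretraining and linear probing*. arXiv:2605.20105.

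*Nonlinear label budgets: How geometry determines prediction risk*. (2026). arXiv:2612.39003.

Rudelson, M., & Vershynin, R. (2013). Hanson-Wright inequality and sub-gaussian concentration. *Electronic Communications in Probability, 18*(82), 1–9.

Seeger, M. (2002). Covariance kernels from Bayesian generative models. In *Advances in neural information processing systems, 14* (pp. 905–912).

Smith, N., & Gales, M. (2002). Speech recognition using SVMs. In *Advances in neural information processing systems, 14* (pp. 1197–1204).

Tinati, M., & Tu, S. (2026). *On the asymptotics of self-supervised pre-training: Two-stage M-estimation and representation symmetry*. arXiv:2603.27631.

Tsuda, K., Akaho, S., Kawanabe, M., & Müller, K.-R. (2004). Asymptotic properties of the Fisher kernel. *Neural Computation, 16*, 115–137.

van der Vaart, A. (1998). *Asymptotic statistics*. Cambridge: Cambridge University Press.

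Zhang, T., & Oles, F. (2000). The value of unlabeled data for classification problems. In *Proceedings of the Seventeenth International Conference on Machine Learning* (pp. 1191–1198).

Zhu, J. (2020). *Semi-supervised learning: The case when unlabeled data is equally useful*. arXiv:2005.11018.
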